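# Multi-Class Learning using Unlabeled Samples: A Short Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the generalization bound of Li, Liu, Yin and Wang for semi-supervised multi-class classification. We prove their main theorem in a few lines from Markov's inequality, with a smaller constant and without either complexity term. The theorem is worded for a hypothesis fixed before sampling. We show that this is its full strength: if the bound is required to hold for all hypotheses at once, it can fail with probability one, with or without unlabeled samples. We also prove a corrected bound that does hold for all hypotheses at once.

## 1 Introduction

Generalization bounds compare the expected loss of a classifier with its loss on the training sample. For multi-class classification with $K$ classes, $n$ labeled samples and $u$ unlabeled samples, Theorem 1 of [Li *et al.*, 2019] gives a bound with additive term $\mathcal O(K/\sqrt{n+u}+1/n)$.

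The published proof combines several tools. It uses the contraction inequality, a margin lemma from [Maximov and Reshetova, 2016], a lemma from [Oneto *et al.*, 2015] and a singular value estimate from [Xu *et al.*, 2016]. It then solves a fixed point equation and applies the local Rademacher theorem of [Bartlett *et al.*, 2005], which rests on Talagrand's concentration inequality.

In this paper, we replace the whole argument by the inequality $e^{-s}\le 1-s+s^2/2$ for $s\ge0$ and one use of Markov's inequality (Theorem 1). This is possible because the theorem chooses the hypothesis first and makes its probability statement second. One may ask whether the opposite order, which would cover learned classifiers, can also be proved. An explicit example shows that it cannot (Theorem 2), so we supply a valid substitute (Theorem 3). The proof of Theorem 1 is complete by itself and uses neither of these two results.

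### 1.1 Related Work

The closest follow-up is [Li *et al.*, 2023]. It treats vector-valued learning through vector contraction, and keeps the local Rademacher theorem and the singular value estimate. We know of no earlier elementary proof of the bound, and no earlier counterexample to its uniform version.

The calculation behind Theorem 1 is classical. It is the relative Chernoff bound [Angluin and Valiant, 1977], and our inequality (4) is the one-hypothesis case of Theorem 1 in [McAllester, 2013]. Our contribution there is the observation that it implies the entire theorem. Theorem 2 adapts to multi-class margins a construction that [Srebro *et al.*, 2010] gave for the absolute loss.

Theorem 3 splits the weight matrix according to its singular values, as in [Xu *et al.*, 2016; Ledent *et al.*, 2025]. It also uses concentration of a shifted empirical process, for which related results appear in [Zhivotovskiy and Hanneke, 2016; Kanade *et al.*, 2022]. Our proof of that step combines Bennett's moment estimate and the usual variance bound for suprema [Boucheron *et al.*, 2013] with a sample-by-sample induction in the manner of [Meir and Zhang, 2003].

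## 2 Problem Definition

The labeled samples $z_i=(\mathbf x_i,y_i)$, $1\le i\le n$, are independent draws from a distribution $\mu$ on $\mathcal X\times\mathcal Y$, where $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. A further $u\ge0$ unlabeled samples come from the marginal on $\mathcal X$.

### 2.1 Maximum Margin Multi-Class Classification

A matrix $\mathbf W\in\mathbb R^{d\times K}$ has margin and loss
$$\rho_{\mathbf W}(\mathbf x,y)=[\mathbf W^T\mathbf x]_y-\max_{y'\ne y}[\mathbf W^T\mathbf x]_{y'},\qquad \ell_{\mathbf W}=\varphi\circ\rho_{\mathbf W}.$$
Its singular values are $\lambda_1(\mathbf W)\ge\lambda_2(\mathbf W)\ge\cdots$. The hypotheses form a set $\mathcal W$ of matrices with $\|\mathbf W\|\le1$. We keep the two assumptions of [Li *et al.*, 2019]:

(A1) $\ell_{\mathbf W}$ takes values in $[0,1]$ for every $\mathbf W\in\mathcal W$.

(A2) $\varphi:\mathbb R\to\mathbb R$ is Lipschitz with constant $L_0>0$.

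**Remark 1.** *The source does not specify the matrix norm. We use the spectral norm, so our upper bounds also cover the Frobenius and trace norm balls. Our counterexample has rank one, where the three norms agree.*

### 2.2 Definitions

Write $L(\ell)=\mathbb E_\mu\ell$ and $\widehat L(\ell)=\frac1n\sum_{i=1}^n\ell(z_i)$.

**Definition 1.** *For $r>0$, the local loss space is*
$$\mathcal L_r=\{\alpha\ell_{\mathbf W}:\ \alpha\in[0,1],\ \mathbf W\in\mathcal W,\ L((\alpha\ell_{\mathbf W})^2)\le r\}.$$

Fix $k>1$, $\delta\in(0,1)$ and an integer $\theta\ge0$. For $\ell=\alpha\ell_{\mathbf W}\in\mathcal L_r$, the inequality in Theorem 1 of [Li *et al.*, 2019] is
$$L(\ell)\le\max\Big\{\frac{k}{k-1}\widehat L(\ell),\ \widehat L(\ell)+\frac{c_1}{n}+\frac{c_2}{n+u}+\frac{c_3K\sum_{j>\theta}\lambda_j(\mathbf W)}{\sqrt{n+u}}\Big\},\tag{1}$$
where $c_1=(3+4k)\log(1/\delta)$, $c_2=32k\theta$ and $c_3=64kL_0$.

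**Definition 2.** *The* stated form *of the theorem says that, for each $\ell\in\mathcal L_r$, (1) holds with probability at least $1-\delta$. The* uniform form *says that, with probability at least $1-\delta$, (1) holds for all $\ell\in\mathcal L_r$ simultaneously.*

## 3 Sharper Generalization Error Bound

This section states the results. Their proofs are in Section 5.

**Theorem 1.** *For any measurable $\ell:\mathcal X\times\mathcal Y\to[0,1]$, any $k>1$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$L(\ell)\le\max\Big\{\frac{k}{k-1}\widehat L(\ell),\ \widehat L(\ell)+\frac{2k\log(1/\delta)}{n}\Big\}.\tag{2}$$
*In particular, Theorem 1 of [Li et al., 2019] holds in its stated form for all $r$, $\theta$ and $u$. So does their Corollary 1, which is the case $u=0$.*

The next result shows that no proof can give the uniform form.

**Theorem 2.** *Let $K\ge2$, $n\ge1$, $d=2n+1$ and $\varphi(s)=\min\{1,(1-s)_+\}$. There are a distribution with $\|\mathbf x\|_2=1$ and a finite set $\mathcal W$ of rank one matrices of norm at most one such that, with probability one, some $\mathbf W\in\mathcal W$ satisfies*
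$$\widehat L(\ell_{\mathbf W})=0,\qquad L(\ell_{\mathbf W})\ge\frac1{4K\sqrt n},\qquad L(\ell_{\mathbf W}^2)\le\frac1{4K^2n}.\tag{3}$$
*Consequently, if $n>64K^2(c_1+c_2)^2$ and $n\ge1/(4K^2r)$, then almost surely some $\ell\in\mathcal L_r$ violates (1) in each of these cases:*

*(a) $\theta\ge1$ and $u\ge0$ is arbitrary;*

*(b) $\theta=0$ and $n+u\ge64c_3^2K^4n$.*

All margins in the example lie in $[0,1]$ almost surely, so it applies equally to the ordinary hinge loss. A uniform bound with a singular value tail does hold if it counts only labeled samples and charges for the leading singular vectors.

**Theorem 3.** *Assume $\mathbb E\|\mathbf x\|_2^2\le1$, and fix $k>1$, $\delta\in(0,1)$ and $0\le\theta\le\min(d,K)$. With probability at least $1-\delta$, all $\ell=\alpha\ell_{\mathbf W}$ with $\alpha\in[0,1]$ and $\mathbf W\in\mathcal W$ satisfy*
$$L(\ell)\le\max\Big\{\frac{k}{k-1}\widehat L(\ell),\ \widehat L(\ell)+\frac{c_4(\log(1/\delta)+H)+c_5(1+2\sqrt\theta)}{n}+c_5L_0\sqrt{\frac{K\sum_{j>\theta}\lambda_j(\mathbf W)^2}{n}}\Big\},$$
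*where $H=\theta(d+K)\log(1+2L_0\sqrt{Kn})$, $c_4=2k+\frac23$ and $c_5=8+c_4\log2\le10k$.*

Theorem 2 leaves room for the uniform form only when $\theta=0$ and $u$ is at most a multiple of $n$. In the following part of that range, Theorem 3 recovers it with the original constants. We make no claim about the remaining part.

**Corollary 1.** *If $\mathbb E\|\mathbf x\|_2^2\le1$, $\theta=0$, $\delta\le1/10$ and $n+u\le40Kn$, then the uniform form of (1) holds.*

### 3.1 Comparison with Other Bounds

**Bounds for a Fixed Hypothesis**

Compared with (1), Theorem 1 lowers $3+4k$ to $2k$ and removes the terms containing $c_2$ and $c_3$. It needs no Lipschitz condition, norm constraint or localization.

**Local Rademacher Complexity Bounds**

Local Rademacher arguments normally give uniform bounds. Two steps prevent the published argument from doing so.

First, it equates the expected Rademacher complexities on $n$ and on $n+u$ samples. These differ in general. For the constant functions with values in $[0,1]$, the complexity is $1/2$ on one sample and $1/4$ on two.

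Second, the estimate taken from [Xu *et al.*, 2016] treats the singular vectors of $\mathbf W$ as fixed when taking expectations. Inside a supremum over $\mathbf W$, they depend on the sample and the Rademacher signs. The term $H$ in Theorem 3 pays for this dependence.

| Bounds | Order of the additive term | Fixed hypothesis | Uniform |
|---|---|---|---|
| [Li *et al.*, 2019] | $\frac1n+\frac{\theta}{n+u}+\frac{K\sum_{j>\theta}\lambda_j}{\sqrt{n+u}}$ | true | false |
| Theorem 1 | $\frac1n$ | true | false |
| Theorem 3 | $\frac{1+\theta(d+K)\log(Kn)}{n}+\sqrt{\frac{K\sum_{j>\theta}\lambda_j^2}{n}}$ | true | true |

Table 1: The three bounds for fixed $k$, $\delta$ and $L_0$. The last row assumes $\mathbb E\|\mathbf x\|_2^2\le1$.

## 4 Conclusion

The main theorem of [Li *et al.*, 2019], as stated, follows from one exponential moment of a bounded random variable. Its uniform form is false, so the theorem does not show that unlabeled samples help a learned classifier. The tail singular values still control generalization uniformly, at a rate set by the number of labeled samples.

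## 5 Proof

Throughout, $t=\log(1/\delta)$.

**Proof of Theorem 1.** Write $L=L(\ell)$ and $\widehat L=\widehat L(\ell)$. By independence, $e^{-s}\le1-s+s^2/2$ for $s\ge0$, and $\ell^2\le\ell$,
$$\mathbb E\,e^{-n\widehat L/k}\le\Big(1-\frac Lk+\frac L{2k^2}\Big)^n\le\exp\Big(-\frac nk\Big(L-\frac L{2k}\Big)\Big).$$
By Markov's inequality, with probability at least $1-\delta$, the variable $e^{-n\widehat L/k}$ is at most $e^t$ times the right side. Taking logarithms gives
$$L-\widehat L\le\frac L{2k}+\frac{kt}n.\tag{4}$$
A sum of two numbers is at most twice the larger. Hence either $L-\widehat L\le L/k$, which means $L\le\frac k{k-1}\widehat L$, or $L-\widehat L\le2kt/n$. This is (2). It implies (1), because $2kt\le c_1$ and the other two additive terms in (1) are nonnegative. $\square$

This completes the proof of the main theorem. The rest of the section concerns uniform bounds only.

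**Proof of Theorem 2.** Let $\mathbf e_0,\dots,\mathbf e_{2n}$ be the standard basis of $\mathbb R^d$, and set
$$a=\sqrt{1-\frac1{2K}},\qquad b=\sqrt{\frac1{2K}},\qquad\gamma=\frac1{2K\sqrt n}.$$
Let $\mu$ be uniform on the $2n$ points $(\boldsymbol\xi_j,1)$, where $\boldsymbol\xi_j=a\mathbf e_0+b\mathbf e_j$ for $1\le j\le2n$. Each $\boldsymbol\xi_j$ is a unit vector. Let $\mathcal W$ consist of the matrices $\mathbf W_S=\mathbf w_S\mathbf v^T$ for $S\subseteq\{1,\dots,2n\}$ with $|S|\le n$, where
$$\mathbf w_S=\frac{1-\gamma}a\mathbf e_0+\frac\gamma b\sum_{j\in S}\mathbf e_j,\qquad\mathbf v=\frac1K(K-1,-1,\dots,-1)^T.$$
We have $\|\mathbf v\|_2^2=(K-1)/K$ and
$$\|\mathbf w_S\|_2^2\le\frac1{a^2}+\frac{n\gamma^2}{b^2}=1+\frac1{2K-1}+\frac1{2K}\le\frac K{K-1}.$$
So $\mathbf W_S$ has rank one and norm at most one. Since $v_1-v_y=1$ for all $y\ne1$,
$$\rho_{\mathbf W_S}(\boldsymbol\xi_j,1)=\langle\mathbf w_S,\boldsymbol\xi_j\rangle=1-\gamma1_{j\notin S},\qquad\ell_{\mathbf W_S}(\boldsymbol\xi_j,1)=\gamma1_{j\notin S}.$$
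Take $S$ to be the set of indices in the labeled sample. The empirical loss is zero, the expected loss is at least $\gamma/2$, and the second moment is at most $\gamma^2$. This proves (3).

Under the conditions on $n$, we have $\ell_{\mathbf W_S}\in\mathcal L_r$ and
$$\frac{c_1}n+\frac{c_2}{n+u}<\frac1{8K\sqrt n}.$$
The singular value term of (1) vanishes in case (a). In case (b) it is at most $c_3K/\sqrt{n+u}\le1/(8K\sqrt n)$. In both cases the right side of (1) is less than $1/(4K\sqrt n)\le L(\ell_{\mathbf W_S})$. $\square$

For Theorem 3 we need a version of (4) for a class of losses.

**Lemma 1.** *Let $\mathcal F\subseteq\{\ell_{\mathbf W}:\mathbf W\in\mathcal W\}$ be nonempty, and let $D(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}(L(f)-\widehat L(f))$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$L(f)-\widehat L(f)\le\frac{L(f)}{2k}+D(\mathcal F)+\frac{(k+1/3)t}n.$$

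*Proof.* Both $L(\ell_{\mathbf W})$ and $\widehat L(\ell_{\mathbf W})$ are continuous on $\mathcal W$. By exhausting a countable dense subset with increasing finite sets, we may therefore assume that $\mathcal F$ is finite.

Put $\beta=1/(k+1/3)$. Since $p!\ge2\cdot3^{p-2}$ for $p\ge2$, the exponential series gives
$$e^{\beta s}\le1+\beta s+\frac{\beta^2s^2}{2(1-\beta/3)}=1+\beta s+\frac{\beta s^2}{2k}\qquad(|s|\le1).\tag{5}$$
For $0\le i\le n$, define
$$S_i(f)=n\big(L(f)-\widehat L(f)\big)-\frac{i\,L(f)}{2k},\qquad M_i=\mathbb E\Big[\max_{f\in\mathcal F}S_i(f)\ \Big|\ z_1,\dots,z_i\Big].$$
We show that $e^{\beta M_i}$ is a supermartingale. Fix $i\ge1$, condition on $z_1,\dots,z_{i-1}$, and write $M_i=g(z_i)$. Let $f^*$ be the first maximizer of $S_i$ in a fixed ordering of $\mathcal F$. Let $z'\sim\mu$ be independent of the sample.

Replacing $z_i$ by $z'$ lowers $\max_fS_i(f)$ by at most $f^*(z')-f^*(z_i)\le f^*(z')$. Averaging over $z_{i+1},\dots,z_n$ gives
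$$\big(g(z_i)-g(z')\big)_+\le\mathbb E[f^*(z')\mid z_i,z']\le1.$$
By the symmetry between $z_i$ and $z'$, it follows that $|M_i-\mathbb EM_i|\le1$ and
$$\operatorname{Var}M_i=\mathbb E\big(g(z_i)-g(z')\big)_+^2\le\mathbb Ef^*(z')=\mathbb EL(f^*).$$
Applying (5) to $s=M_i-\mathbb EM_i$, we obtain
$$\frac1\beta\log\mathbb Ee^{\beta M_i}\le\mathbb E\Big[S_i(f^*)+\frac{L(f^*)}{2k}\Big]=\mathbb ES_{i-1}(f^*)\le M_{i-1},$$
which is the supermartingale property.

Unconditionally, then, $\mathbb Ee^{\beta M_n}\le e^{\beta M_0}$, where $M_0=nD(\mathcal F)$ and $M_n=\max_fS_n(f)$. By Markov's inequality, $M_n\le nD(\mathcal F)+t/\beta$ with probability at least $1-\delta$. Dividing by $n$ proves the lemma. $\square$

**Proof of Theorem 3.** We use three standard facts, in which the $\sigma$'s are independent uniform signs.

(i) *Symmetrization* [Boucheron *et al.*, 2013]: $D(\mathcal F)\le\frac2n\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_if(z_i)$.

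(ii) *Vector contraction* [Maurer, 2016, Corollary 4]: if the functions $\psi_i:\mathbb R^K\to\mathbb R$ are $C$-Lipschitz for the Euclidean norm, then for fixed points $\mathbf x_i$ and any class of maps $h:\mathcal X\to\mathbb R^K$,
$$\mathbb E\sup_h\sum_i\sigma_i\psi_i(h(\mathbf x_i))\le\sqrt2\,C\,\mathbb E\sup_h\sum_{i,j}\sigma_{ij}h_j(\mathbf x_i).$$

(iii) *Volume bound*: the unit ball of a $p$-dimensional normed space contains an $\eta$-net of at most $(1+2/\eta)^p$ points.

Set $\eta=1/(L_0\sqrt{Kn})$. Choose such $\eta$-nets in the spectral unit balls of $\mathbb R^{d\times\theta}$ and $\mathbb R^{K\times\theta}$. Let $\mathcal N$ be the set of products $\mathbf U'\mathbf V'^T$ of net points, with $\mathcal N=\{\mathbf 0\}$ if $\theta=0$. Then $|\mathcal N|\le e^H$.

For $\mathbf W\in\mathcal W$, the first $\theta$ terms of its singular value decomposition form a product $\mathbf U\mathbf V^T$ with factors in those balls. Replacing either factor by a nearest net point changes the product by at most $\eta\sqrt\theta$ in Frobenius norm. So there are $\mathbf A\in\mathcal N$ and an integer $m\ge1$ with
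$$\|\mathbf W-\mathbf A\|_F\le m\eta,\qquad m\le1+2\sqrt\theta+\frac1\eta\Big(\sum_{j>\theta}\lambda_j(\mathbf W)^2\Big)^{1/2}.\tag{6}$$

Now consider any nonempty class $\mathcal F_{\mathbf A,m}=\{\ell_{\mathbf W}:\mathbf W\in\mathcal W,\ \|\mathbf W-\mathbf A\|_F\le m\eta\}$. As a function of the score vector, the margin is a minimum of linear forms of norm $\sqrt2$. Hence (ii) applies with $C=\sqrt2L_0$. Let $\mathbf Z$ be the $d\times K$ matrix with $j$-th column $\sum_i\sigma_{ij}\mathbf x_i$. It satisfies $\mathbb E\mathbf Z=\mathbf 0$ and $\mathbb E\|\mathbf Z\|_F^2\le Kn$. By (i), (ii) and Cauchy–Schwarz,
$$D(\mathcal F_{\mathbf A,m})\le\frac{4L_0}n\,\mathbb E\sup_{\|\mathbf B\|_F\le m\eta}\langle\mathbf A+\mathbf B,\mathbf Z\rangle\le\frac{4L_0m\eta\sqrt{Kn}}n=\frac{4m}n.$$

Apply Lemma 1 to each of these classes with failure probability $\delta2^{-m}/|\mathcal N|$. These probabilities sum to at most $\delta$. So with probability at least $1-\delta$, for all $\mathbf A$, $m$ and $f\in\mathcal F_{\mathbf A,m}$,
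$$L(f)-\widehat L(f)\le\frac{L(f)}{2k}+\frac{c_4(t+H)+c_5m}{2n}\le\max\Big\{\frac{L(f)}k,\ \frac{c_4(t+H)+c_5m}n\Big\}.$$
Substituting (6) proves the theorem for $\alpha=1$. Multiplying the resulting inequality by $\alpha\in[0,1]$ gives the general case. $\square$

**Proof of Corollary 1.** Take $\theta=0$ in Theorem 3, so that $H=0$. Since $t\ge2.3$ and $k>1$,
$$c_1-c_4t=\Big(2k+\frac73\Big)t\ge4.6k+5.3\ge1.4k+8.5\ge c_5.$$
Also $(\sum_j\lambda_j^2)^{1/2}\le\sum_j\lambda_j$, and $n+u\le40Kn$ gives
$$c_5L_0\sqrt{K/n}\le10kL_0\sqrt{K/n}\le\frac{c_3K}{\sqrt{n+u}}.$$
Thus the bound of Theorem 3 is at most the right side of (1). $\square$
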